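\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\floatname{algorithm}{Procedure}
\algrenewcommand{\algorithmicrequire}{\textbf{Input:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Post}{\mathrm{Post}}
\newcommand{\Pred}{\mathrm{Pred}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\up}{{\uparrow}}

\title{Approximate coverability for effective probabilistic WSTS:\\
one short proof for bounded horizons and decisive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

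\begin{document}
\maketitle

\begin{abstract}
Faure, Finkel, Fougea and Ye proved that coverability probabilities in
effective probabilistic well-structured transition systems (pWSTS) can be
approximated to any precision, even under infinite branching, if the horizon is
bounded or the system is decisive for the target. Their proof uses two
procedures and tracks truncation errors through the exploration. We give one
short argument for both cases, with no error tracking: the masses of the
accepting and of the rejecting paths can each be approximated from below, and
they add up to one. We also give short proofs of their two companion results,
that stochastically monotone pWSTS are decisive for upward-closed targets, and
that the theorem applies to multi-type Galton--Watson processes under three
effectiveness assumptions. For a fixed process, the first assumption,
computability of the reproduction laws, is enough. When the process is part of
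the input, the second assumption can be dropped and the third cannot.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\textbf{General context.}
In a well-structured transition system (WSTS), transitions are monotone for a
well-quasi-order. Under mild effectiveness conditions, one can then decide
whether an upward-closed set is reachable~\cite{ACJT,FS}. When transitions
carry probabilities, one also wants the probability of reaching that set.
Faure, Finkel, Fougea and Ye~\cite{FFFY} introduced probabilistic WSTS (pWSTS)
to study this question. Their setting presents two difficulties: a state may
have infinitely many successors, and transition probabilities are known only
through rational approximations.

\medskip\noindent
\textbf{Related work and gap.}
The classical method is the path enumeration of Iyer and Narasimha~\cite{IN}.
It accumulates the mass of successful paths and that of failed paths until the
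total is close to one. Abdulla, Ben Henda and Mayr~\cite{ABM} proved that it
terminates on decisive chains, and Barbot, Bouyer and Haddad~\cite{BBH} state
it for any fair order of exploration. These algorithms assume finite branching.
Bertrand, Bouyer, Brihaye and Carlier~\cite{BBBC} obtain the same two-sided
bounds on general state spaces, where evaluating the bounds is a separate task.

In~\cite{FFFY}, infinite branching is handled by cutting off each successor
distribution. Every level of the exploration receives an error budget, every
transition probability is evaluated at a precision adapted to that budget, and
a potential function shows that the losses add up correctly. There is one
procedure for bounded horizons and another for the infinite horizon, each with
its own termination and correctness proofs. Faure, Finkel and
Ye~\cite[Section~3]{FFY} later reduced the decisive case to the bounded one, by
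increasing horizon and precision until the decided mass is seen to be close to
one. Their stopping test is close to ours, but each of their stages calls the
bounded-horizon procedure of~\cite{FFFY} and relies on its analysis.

We show that this analysis can be omitted. The reason is a standard principle
of computability theory: a probability distribution that can be effectively
approximated from below is computable~\cite[Section~4.3]{LV}. The same
principle explains why almost decidable sets have computable measure in a
computable probability space~\cite{HR}. Neither this principle nor the
two-sided test is new. Our observation is that together they deal at once with
infinite branching, inexact probabilities and unbounded path length.

\medskip\noindent
\textbf{Approximate Quantitative Coverability Problem.}
The problem, abbreviated AQCP, asks for a rational lower bound, accurate to
within $\varepsilon$, on the probability that the chain started at $x$ enters a
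given upward-closed set in at most $\ell\in\Nat\cup\{\infty\}$ steps. The main
theorem of~\cite{FFFY}, proved in its Sections~4.1 and~4.2, solves the AQCP for
effective pWSTS when $\ell$ is finite, and when $\ell=\infty$ and the system is
decisive with respect to the target.

\medskip\noindent
\textbf{Contributions.}
\begin{enumerate}
\item[(i)] We prove both cases of this theorem, under its original hypotheses,
with one loop and one passage to the limit (Theorem~\ref{thm:main}). The proof
needs no error budget, no adaptive precision and no potential function.
\item[(ii)] We reprove that stochastically monotone pWSTS are decisive with
respect to upward-closed sets (Proposition~\ref{prop:decisive}). One inequality
replaces the passage through bounded coarseness and the appeal to~\cite{ABM}.
\item[(iii)] We reprove that the AQCP is solvable for multi-type Galton--Watson
processes under the three effectiveness assumptions of~\cite{FFFY}, using an
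explicit formula for the predecessor basis. For a fixed process, computable
reproduction laws suffice. For an algorithm that takes the process as input,
the second assumption is unnecessary but the third cannot be removed
(Theorem~\ref{thm:gw} and Remark~\ref{rem:uniform}).
\end{enumerate}
No result of~\cite{FFFY,FFY} is used. Besides elementary probability and
computability, we take for granted only Dickson's lemma and the finite basis
property of well-quasi-orders. The gain is in the proof, and we make no claim
about running time.

\medskip\noindent
\textbf{Roadmap.}
Section~\ref{sec:preli} fixes notation. Section~\ref{sec:pwsts} recalls pWSTS
and treats stochastic monotonicity. The main theorem is proved in
Section~\ref{sec:enum} and applied to Galton--Watson processes in
Section~\ref{sec:gw}. Section~\ref{sec:ccl} concludes.

\section{Preliminaries}
\label{sec:preli}

\subsection{WSTS}

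A quasi-order $\le$ on $S$ is a \emph{well-quasi-order} (wqo) if each infinite
sequence $(x_i)$ has indices $i<j$ with $x_i\le x_j$. For $B\subseteq S$, let
$\up B$ be the set of states above some element of $B$. Such a set is called
\emph{upward-closed}, and $B$ is a \emph{basis} of it. In a wqo, every
upward-closed set has a finite basis~\cite{Higman}. Dickson's
lemma~\cite{Dickson} says that the componentwise order on $\Nat^d$ is a wqo.

Given a relation $\to$ on $S$, we write $\Pred(A)$ and $\Post(A)$ for the
one-step predecessors and successors of $A$. The sets $\Pred^*(A)$ and
$\Post^*(A)$ allow any number of steps, zero included. We put
$\widetilde A=S\setminus\Pred^*(A)$.

\begin{definition}[\cite{ACJT,FS}]
A \emph{WSTS} is a triple $(S,\le,\to)$ such that $\le$ is a wqo and, whenever
$x\to y$ and $x\le x'$, there is $y'\ge y$ with $x'\to y'$. It is
\emph{Pred-Basis effective} if $\le$ is decidable and some algorithm maps each
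finite set $B$ to a finite basis of $\Pred(\up B)$.
\end{definition}

The next lemma is the classical backward algorithm.

\begin{lemma}[\cite{ACJT,FS}]
\label{lem:backward}
In a Pred-Basis effective WSTS, given a finite set $B$, one can decide
membership in $U=\up B$ and in $\widetilde U$.
\end{lemma}

\begin{proof}
Let $B_0=B$, and obtain $B_{k+1}$ by adding to $B_k$ a finite basis of
$\Pred(\up B_k)$. Eventually $B_{k+1}\subseteq\up B_k$, since otherwise
elements $b_k\in B_{k+1}\setminus\up B_k$ would form a sequence contradicting
the wqo property. At that point $\up B_k=\Pred^*(U)$. Both tests thus reduce to
finitely many comparisons.
\end{proof}

\subsection{Markov Chains}

All state sets are countable. A \emph{Markov kernel} $P$ assigns to each
$x\in S$ a probability distribution $P(x)$ on $S$. We denote by $\Prob_x$ the
law of the associated chain $(X_n)_{n\ge0}$ started at $x$, and by
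$\tau_A=\inf\{n\ge0: X_n\in A\}\in\Nat\cup\{\infty\}$ the hitting time of $A$.

\section{Probabilistic WSTS and Stochastic Monotonicity}
\label{sec:pwsts}

The definitions in this section follow~\cite{FFFY}.

\subsection{Probabilistic WSTS}

\begin{definition}
A \emph{pWSTS} is a WSTS together with a Markov kernel $P$ such that the
support of $P(x)$ is $\Post(x)$ if this set is non-empty, and $\{x\}$
otherwise. It is \emph{decisive} with respect to $A\subseteq S$~\cite{ABM} if
$\Prob_x(\tau_{A\cup\widetilde A}<\infty)=1$ for all $x\in S$.
\end{definition}

The loops at states without successors do not affect reachability, so
\begin{equation}
\label{eq:avoid}
  y\in\widetilde A \iff \Prob_y(\tau_A<\infty)=0 .
\end{equation}

\subsection{Stochastically Monotone pWSTS}

\begin{definition}[\cite{Daley,KKO}]
A kernel $P$, or a pWSTS with this kernel, is \emph{stochastically monotone} if
$x\mapsto P(x)(U)$ is non-decreasing for each upward-closed set $U$.
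\end{definition}

\begin{proposition}
\label{prop:decisive}
If a pWSTS is stochastically monotone and $U$ is upward-closed, then the pWSTS
is decisive with respect to $U$.
\end{proposition}

\begin{proof}
If $f\colon S\to[0,1]$ is non-decreasing, then its level sets $\{f>t\}$ are
upward-closed, so
\[
  Pf(y):=\sum_z P(y)(z)f(z)=\int_0^1 P(y)(\{f>t\})\,\mathrm{d}t
\]
is non-decreasing in $y$. The function $h(y)=\Prob_y(\tau_U<\infty)$ is the
limit of the iteration $h_0=\mathbf 1_U$, $h_{k+1}=\max(\mathbf 1_U,Ph_k)$, and
is therefore non-decreasing. Hence $\{h>0\}$ has a finite basis. Choose
$\delta>0$ below the values of $h$ on this basis. By~\eqref{eq:avoid},
$h\ge\delta$ outside $\widetilde U$, and the Markov property at time $n$ gives
\[
  \delta\,\Prob_x(\tau_{U\cup\widetilde U}>n)
  \;\le\;\Prob_x(n<\tau_U<\infty)\;\xrightarrow[n\to\infty]{}\;0 .\qedhere
\]
\end{proof}

The integral formula is standard and is also used in~\cite{FFFY}. Bonnet,
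Kiefer and Lin~\cite[Proposition~2]{BKL} obtain a uniform lower bound from
monotonicity and a finite basis in the same way, for basic parallel processes.
That such a bound implies decisiveness is~\cite[Lemma~3.7]{ABM}, which the last
display reproves.

\subsection{Effective pWSTS}

\begin{definition}
\label{def:effective}
A pWSTS is \emph{effective} if it is Pred-Basis effective, the relations $=$
and $\to$ are decidable, and the following two conditions hold.
\begin{itemize}
\item $P$ is \emph{computable}: from $y,z$ and a rational $\eta>0$, one can
compute an interval with rational endpoints and length at most $\eta$ that
contains $P(y)(z)$.
\item $\Post$ is \emph{effectively enumerable}: there is a partial computable
function $\suc$ whose values $\suc(y,m)$, for $m\ge1$, are exactly the elements
of $\Post(y)$. It may be undefined at $(y,m)$ only if the smaller indices
already yield all of $\Post(y)$.
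\end{itemize}
As an input, such a system is given by programs for these operations.
\end{definition}

In an effective pWSTS, the set $\Post^*(x)$ is recursively enumerable,
uniformly in $x$. To list it, dovetail the computations of
$\suc(\cdots\suc(x,m_1)\cdots,m_k)$ over all $k\ge0$ and all $m_1,\dots,m_k$.
Since individual machine steps are interleaved, a divergent call blocks
nothing. Let $S_n$ be the set of states found after $n$ steps, with duplicates
removed by the equality test. We can thus compute
\begin{equation}
\label{eq:exhaust}
  \text{finite sets }S_1\subseteq S_2\subseteq\cdots\subseteq S
  \quad\text{with}\quad \Post^*(x)\subseteq\bigcup_n S_n .
\end{equation}
This is our only use of $\suc$, and we never test the relation $\to$.

\section{A Path-Enumeration Algorithm for Both Horizons}
\label{sec:enum}

With the convention $\infty+1=\infty$, the AQCP reads as follows.

\smallskip\noindent
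\textbf{Input:} an effective pWSTS, a finite set $B\subseteq S$, a state $x$, a
horizon $\ell\in\Nat\cup\{\infty\}$ and a rational $\varepsilon\in(0,1)$.

\noindent
\textbf{Output:} a rational $p^*$ with $p^*\le p\le p^*+\varepsilon$, where
$U=\up B$ and $p=\Prob_x(\tau_U<\ell+1)$.

\subsection{The Procedure}

Stop the chain at time $T=\min(\ell,\tau_{U\cup\widetilde U})$. Accordingly,
call a word $\pi=x_0\cdots x_k$ over $S$, with $x_0=x$, \emph{stopped} if $k$
is the first index $i$ such that $i=\ell$ or $x_i\in U\cup\widetilde U$. A
stopped word is \emph{accepting} if $x_k\in U$, and \emph{rejecting} otherwise.
These properties are decidable by Lemma~\ref{lem:backward}. The \emph{weight}
of $\pi$ is $w(\pi)=\prod_{i<k}P(x_i)(x_{i+1})$, which may be zero.

Let $a$ and $r$ be the total weights of the accepting and of the rejecting
words. The weight of a stopped word $\pi$ is the probability that $T$ is finite
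and $X_0\cdots X_T=\pi$. Hence
\begin{equation}
\label{eq:masses}
  a+r=\Prob_x(T<\infty)
  \qquad\text{and}\qquad
  a=\Prob_x(T<\infty,\ X_T\in U)=p .
\end{equation}
The last equality holds because, by~\eqref{eq:avoid}, almost no run visits $U$
after visiting $\widetilde U$. Procedure~\ref{alg:main} approximates $a$ and
$r$ from below.

\begin{algorithm}[H]
\caption{Approximation over any horizon}
\label{alg:main}
\begin{algorithmic}[1]
\Require an instance of the AQCP, with sets $S_n$ as in~\eqref{eq:exhaust}
\For{$n=1,2,\dots$}
  \State for $y,z\in S_n$, compute a rational $P_n(y,z)\ge0$ with
         $0\le P(y)(z)-P_n(y,z)\le 1/n$
  \State give each stopped word $x_0\cdots x_k$ over $S_n$ with $k\le n$ the
         value $\prod_{i<k}P_n(x_i,x_{i+1})$
  \State $a_n\gets$ the sum of these values over the accepting words
  \State $r_n\gets$ the sum of these values over the rejecting words
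  \State \textbf{if} $a_n+r_n>1-\varepsilon$ \textbf{then return} $a_n$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Termination and Correctness}

\begin{theorem}
\label{thm:main}
For effective pWSTS, Procedure~\ref{alg:main} solves the AQCP whenever
$\ell\in\Nat$, and whenever $\ell=\infty$ and the system is decisive with
respect to $\up B$.
\end{theorem}

\begin{proof}
\emph{Termination.} Each stage is a finite computation with rationals. At every
stage, a stopped word $\pi$ contributes between $0$ and $w(\pi)$. If
$w(\pi)>0$, its letters lie in $\Post^*(x)$, so it is counted from some stage
on, and its contribution tends to $w(\pi)$. By dominated convergence for
series,
\[
  a_n\le a,\qquad r_n\le r,\qquad a_n\to a,\qquad r_n\to r .
\]
Under either hypothesis $T$ is almost surely finite, so $a+r=1$
by~\eqref{eq:masses}, and the test eventually succeeds.

\emph{Correctness.} When the test succeeds, \eqref{eq:masses} gives
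\[
  a_n\;\le\;a\;=\;p\;\le\;1-r\;\le\;1-r_n\;<\;a_n+\varepsilon .\qedhere
\]
\end{proof}

Stage $n$ loses mass in three ways: it omits states, it omits long words, and
it rounds probabilities down. None of these losses has to be estimated, because
their total is the number $1-a_n-r_n$, which the procedure knows exactly.

\begin{remark}[Relative error]
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $p>0$, and let
$\alpha>0$ be rational. Replace the test by $1-a_n-r_n<\alpha a_n$. The left
side tends to $0$ and the right side to $\alpha p$, so the procedure stops, and
then $0<a_n\le p<(1+\alpha)a_n$. In~\cite{FFFY}, a relative error is obtained
with the help of a third procedure, which constructs a shortest covering run.
\end{remark}

\section{Application}
\label{sec:gw}

\subsection{Galton--Watson Processes as pWSTS}

Order $\Nat^d$ componentwise, and let $e_1,\dots,e_d$ be its unit vectors. A
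state $x\in\Nat^d$ is a population with $x_i$ individuals of type $i$.

\begin{definition}
Let $\mu^{(1)},\dots,\mu^{(d)}$ be distributions on $\Nat^d$, called
\emph{reproduction laws}. In the \emph{multi-type Galton--Watson process}, each
individual of type $i$ is replaced at each step by an independent offspring
vector of law $\mu^{(i)}$. Its kernel is given, for
$x=e_{i_1}+\dots+e_{i_m}$, by
\begin{equation}
\label{eq:kernel}
  P(x)(y)=\sum_{v_1+\dots+v_m=y}\ \prod_{j=1}^m\mu^{(i_j)}(v_j),
\end{equation}
where the $v_j$ range over $\Nat^d$. We write $x\to y$ when $P(x)(y)>0$.
\end{definition}

The coupling in the next proof is the usual one, also found in~\cite{FFFY}.
Here it yields the WSTS property as well.

\begin{lemma}
\label{lem:gw}
Every multi-type Galton--Watson process is a stochastically monotone pWSTS.
\end{lemma}

\begin{proof}
Let $x\le x'$. Adding an independent sample of $P(x'-x)$ to a sample of $P(x)$
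gives a sample of $P(x')$ that is at least as large. So $P(x)(U)\le P(x')(U)$
for every upward-closed $U$. Taking $U=\up y$ shows that $x\to y$ implies
$x'\to y'$ for some $y'\ge y$. The order is a wqo by Dickson's lemma.
\end{proof}

\subsection{Effectiveness}

Let $D_i$ be the set of vectors of $\Nat^d$ lying below some element of
$\supp(\mu^{(i)})$. The three assumptions of~\cite{FFFY} are that, for each
type $i$:
\begin{enumerate}
\item[(H1)] $\mu^{(i)}(v)$ can be computed from $v$ to any given precision;
\item[(H2)] the set $\supp(\mu^{(i)})$ is decidable;
\item[(H3)] the set $D_i$ is decidable.
\end{enumerate}

\begin{proposition}
\label{prop:gw-effective}
Under \textup{(H1)}, $P$ is computable. Under \textup{(H2)}, $\to$ is decidable
and $\Post$ is effectively enumerable. Under \textup{(H3)}, the process is
Pred-Basis effective. Under all three, it is therefore an effective pWSTS.
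\end{proposition}

\begin{proof}
The sum~\eqref{eq:kernel} is finite. We can thus approximate it under (H1), and
decide whether it is positive under (H2). In the latter case, $\suc(x,m)$ scans
$\Nat^d$ in a fixed order and returns the $m$-th successor of $x$ that it
meets.

Since $\Pred$ commutes with unions, it remains to find a basis of
$\Pred(\up b)$ for a single vector $b$. We claim that one is
\[
  C_b=\bigl\{\,e_{i_1}+\dots+e_{i_m}\ \bigm|\ m\ge0,\
  b=c_1+\dots+c_m\text{ for some }c_j\in D_{i_j}\setminus\{0\}\,\bigr\}.
\]
There are finitely many ways to write $b$ as a sum of non-zero vectors of
$\Nat^d$, so $C_b$ is finite, and it is computable under (H3). If $x$ is above
an element of $C_b$, then $x$ contains $m$ individuals that can have offspring
at least $c_1,\dots,c_m$ respectively, so $x\in\Pred(\up b)$. Conversely,
suppose that some possible offspring of $x$ covers $b$. Mark exactly $b_i$
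children of each type $i$. The parents with at least one marked child form an
element of $C_b$ below $x$, where $c_j$ counts the marked children of the
$j$-th such parent.
\end{proof}

\subsection{Decisiveness and Approximation}

By Lemma~\ref{lem:gw} and Proposition~\ref{prop:decisive}, a multi-type
Galton--Watson process is decisive for all upward-closed targets, whatever its
reproduction laws. The following statement contains the Galton--Watson theorem
of~\cite{FFFY}, which assumes (H1), (H2) and (H3).

\begin{theorem}
\label{thm:gw}
Consider the AQCP for multi-type Galton--Watson processes, with arbitrary $B$,
$x$, $\varepsilon$ and $\ell\in\Nat\cup\{\infty\}$.
\begin{enumerate}
\item[\textup{(a)}] A single algorithm solves it for all processes satisfying
\textup{(H1)} and \textup{(H3)}, given $d$ and programs for these two
assumptions.
\item[\textup{(b)}] For each fixed process satisfying \textup{(H1)}, some
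algorithm solves it.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Procedure~\ref{alg:main} and its proof use effectiveness only through the
computability of $P$, Lemma~\ref{lem:backward} and the sets~\eqref{eq:exhaust}.
Proposition~\ref{prop:gw-effective} provides the first two, and we take
$S_n=\{0,\dots,n\}^d$. As the process is decisive, the proof of
Theorem~\ref{thm:main} applies to every horizon.

(b) The complement of $D_i$ is upward-closed, so it has a finite basis by
Dickson's lemma. A program that stores this basis decides $D_i$. Thus (H3)
holds, and (a) applies.
\end{proof}

\begin{remark}[Uniformity]
\label{rem:uniform}
The program for (H3) cannot be omitted from (a), even if $d=1$ and a program
for (H2) is supplied. Given a Turing machine $M$, define a law $\mu$ as
follows. If $M$ halts at step $t\ge1$, an individual has $t+1$ children with
probability $2^{-t}$, and one child otherwise. If $M$ never halts, it always
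has one child. Bounded simulations of $M$ approximate $\mu$ and decide its
support, so programs for (H1) and (H2) can be computed from $M$. The
probability of ever reaching $\up 2$ from $1$ equals $1$ if $M$ halts, and $0$
otherwise. Solving the AQCP with $\varepsilon=1/3$ would therefore decide the
halting problem.
\end{remark}

\section{Conclusion and open problems}
\label{sec:ccl}

A bounded horizon and decisiveness serve the same purpose in the approximation
theorem for effective pWSTS: each makes the stopping time $T$ almost surely
finite. The accepting and rejecting masses then sum to one, and a lower bound
on either is an upper bound on the other after complementation.

This argument gives no bound on the stage at which the procedure stops.
Sufficient horizons are computed in advance in~\cite{FFY} for several classes,
including effective Galton--Watson processes. A running-time bound must also
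control how many states have to be listed and the cost of evaluating $P$. We
leave open which assumptions on the reproduction laws give good bounds of this
kind.

\paragraph*{Use of AI.}
The text and proofs of this note were produced by an AI system. They have not
been refereed or formally verified.

\end{document}
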